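# BEST LINEAR PREDICTOR WITH MISSING RESPONSE: A PROOF BY SECOND MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the asymptotic normality theorems of Chernozhukov and Semenova [1] for the Locally Robust Estimator (LRE) and Inverse Probability Weighting (IPW). The dimension may grow and the propensity score may vanish. One argument covers both estimators, and the only limit theorem it imports is Lindeberg's. The law of large numbers for matrices is replaced by a variance computation in one direction and a short resampling argument. We also prove the variance consistency announced in [1] and correct its remainder bounds.

*Key words and phrases.* missing at random, cross-fitting, series regression, smallest eigenvalue.

## 1. Introduction

Limit theory for least squares with many regressors usually begins by showing that the Gram matrix converges in operator norm. Under the best growth conditions, this is the deepest step. It also delivers more than inference on one linear combination of coefficients needs. We ask whether it can be skipped.

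This paper shows that it can for the main results of [1], Theorem 3.5 (LRE) and Theorem 3.3 (IPW). Two facts about the Gram matrix suffice: it is accurate on one fixed vector, and its smallest eigenvalue stays away from zero. Both follow from second moments.

The closest earlier proofs are those of [1] and of its published successor [2]. They follow the series theory of [3] and rest, like [6], on Rudelson's law of large numbers [7]; [4] uses a matrix Bernstein inequality instead. The standard proofs of these tools use a noncommutative Khinchin inequality [7, 11], the Golden–Thompson inequality [8, 9], or Lieb's concavity theorem [10]. Newey's argument [5] is elementary, but its growth condition costs an extra factor of the dimension. A scalar mean with vanishing propensity score is treated in [15].

Several devices below are borrowed. Conditioning on the training sample is from [1, 14]. Conditioning on the design, and bounding a Gram matrix error on a fixed vector, are familiar in series estimation [3, 5, 6]. Lemma 5.1 is the matrix Chernoff lower bound [8, 10] with weaker constants, and its one-step estimate is the one used for the randomized Kaczmarz method [12]; see also [13]. We have not seen the eigenvalue bound derived from that estimate by resampling.

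The proof is simpler in three ways. It uses no symmetrization, trace inequality, or operator-norm convergence. The nine remainder terms that [1] bounds for the two estimators become three. Finally, the same bounds give variance consistency, without the higher moments and maximal bounds used for the operator-norm result in [2].

The statements of [1] need two repairs. First, its proofs use three regularity conditions that its theorems omit. We list them in Assumption 3.3 and show that none can simply be deleted. Second, its auxiliary remainder bounds, Theorems 3.2 and 3.4, are false as printed (Example 4.1). Its normality theorems assume a negligible remainder. We prove them under that hypothesis and supply a valid bound with which to check it.

Section 2 describes the model and the estimators. Section 3 states the theorems. Section 4 specializes them to the rates of [1] and gives counterexamples. Sections 5–7 contain the proofs.

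## 2. Set-Up

### 2.1. Model for BLP with Missing Response

For each $N$, the triples $(x_i,\Delta_i,y_i)$, $i\le N$, are i.i.d. with $\mathbb Ey^2<\infty$. The response $y_i$ is seen only if the binary indicator $\Delta_i$ equals one. All objects may depend on $N$. Put

$$g(x)=\mathbb E[y|x],\quad \epsilon=y-g(x),\quad s(x)=\mathbb E[\Delta|x],\quad \pi=\mathbb E\Delta,\quad n=N\pi .$$

**Assumption 2.1** (Missingness at random). $\Delta$ and $y$ are independent given $x$.

**Assumption 2.2** (Overlap). $s(x)\ge c\pi>0$ for all $x$.

Let $p=p(x)\in\mathbb R^k$ have nonsingular $Q=\mathbb Epp'$. The best linear predictor (BLP) is $\beta=Q^{-1}\mathbb Epy$. Its approximation error $r=g-p'\beta$ satisfies $\mathbb Epr=0$. The target is $\alpha'\beta$, for any deterministic sequence $\alpha\ne0$.

Standardized statistics do not change if we transform the dictionary linearly or rescale $\alpha$. We therefore take

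$$Q=I,\qquad |\alpha|=1,\qquad h:=\alpha'p,\qquad \xi:=\sup_x|p(x)| .$$

Here $|\cdot|$ is the Euclidean norm, and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. Thus $\|h\|=1$, $|h|\le\xi$ and $k\le\xi^2$.

### 2.2. Estimators

Split the sample into halves $a,b$, taking $N$ even to ease notation. Write $\mathbb E_N$ for the full-sample average and $\mathbb E_\ell$ for the average over fold $\ell\in\{a,b\}$. On each fold, $\hat s$ and $\hat g$ are square-integrable fits computed from the other fold. Both estimators regress a response $Y$ on $p$ with a weight $\omega$:

| | $Y$ | $\omega$ | ideal weight $\omega_0$ | its size $\kappa$ | $f$ |
|---|---|---|---|---|---|
| LRE | $\hat g+\Delta(y-\hat g)/\hat s$ | $1$ | $1$ | $1$ | $r+(1-\Delta/\hat s)(\hat g-g)$ |
| IPW | $y$ | $\Delta/\hat s$ | $\Delta/s$ | $1/\pi$ | $\Delta r/\hat s$ |

**Definition 2.1** (Cross-fitted estimator).

$$\hat Q_\ell=\mathbb E_\ell[\omega pp'],\qquad \hat\beta_\ell=\hat Q_\ell^{-1}\mathbb E_\ell[\omega pY],\qquad \hat\beta=(\hat\beta_a+\hat\beta_b)/2 .$$

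We split the weighted residual in two ways:

$$\omega(Y-p'\beta)=e+f=u+d,\qquad e:=\Delta\epsilon/\hat s,\quad u:=\Delta\epsilon/s+\omega_0r. \tag{2.1}$$

The first separates the noise $e$ from the function $f$ in the table. The second defines the first-stage error $d$ relative to the ideal residual $u$.

**Definition 2.2** (Variance and its estimator). With $G=\mathbb E_Npp'$ and $\hat\pi=\mathbb E_N\Delta$,

$$\Omega=\pi\,\mathbb E[pp'u^2],\qquad \hat\Omega=\hat\pi\,G^{-1}\mathbb E_N[pp'\omega^2(Y-p'\hat\beta)^2]\,G^{-1},\qquad V=\alpha'\Omega\alpha .$$

These are the matrices in Theorems 3.3 and 3.5 of [1]. That paper scales by the realized count $N\hat\pi$ in place of $n$. Since $\operatorname{Var}(\hat\pi/\pi)\le1/n$, this makes no difference.

## 3. Asymptotic Theory for IPW and LRE

**Assumption 3.1** (Growth). $\xi^2\log(2k)/n\to0$.

This follows from Assumptions 3.1–3.2 of [1]. That paper defines its constant $\xi_k$ as $\sup|p|^2$, while its examples use $\sup|p|$. Our assumption holds under both readings.

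**Assumption 3.2** (Noise). $\sup_{N,x}\mathbb E[\epsilon^21\{|\epsilon|>M\}\,|\,x]\to0$ as $M\to\infty$.

This is condition (3.4) of [1]. It implies $\mathbb E[\epsilon^2|x]\le C$.

**Assumption 3.3** (Regularity).

- (a) With probability tending to one, $c\le\hat s(x)/s(x)\le C$ for all $x$.
- (b) $V\ge c$.
- (c) $\xi\|r\|_\infty=o(\sqrt n)$.

In [1], uniform convergence of $\hat s$, which is stronger than (a), is invoked to prove Theorem 5.1. Conditions (b) and (c) are used in the Lindeberg argument of its Section 6.1.

For each fold, holding the fits fixed in all expectations, define

$$B_\ell=\sqrt n\,\mathbb E[hd],\qquad \Lambda_\ell=\sqrt\pi\,\|hd\|,\qquad F_\ell=\sqrt n\,|\mathbb Epf|+\sqrt\pi\,\|pf\|,$$

$$\tau_\ell=\xi\sqrt{\kappa/N}+|\mathbb E[(\omega-1)hp]|,\qquad \rho_\ell=\Lambda_\ell+\tau_\ell(1+F_\ell).$$

Here $B_\ell$ and $\Lambda_\ell$ measure the bias and spread of the first-stage error, and $\tau_\ell$ measures the error of the Gram matrix in direction $\alpha$. Let $B,F,\rho$ be the averages over the two folds.

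**Theorem 3.1** (Asymptotic Linearity). *Under Assumptions 2.1, 2.2, 3.1, 3.2 and 3.3(a), both estimators satisfy*

$$\sqrt n\,\alpha'(\hat\beta-\beta)=\sqrt n\,\mathbb E_N[hu]+R,\qquad R=B+O_P(\rho).$$

*Moreover, $|\hat\beta-\beta|=O_P\big((\sqrt k+F)/\sqrt n\big)$.*

**Theorem 3.2** (Asymptotic Normality). *Under Assumptions 2.1, 2.2 and 3.1–3.3, the following hold for both estimators.*

*(i) If $R=o_P(\sqrt V)$, in particular if $R=o_P(1)$, then*

$$\frac{\sqrt n\,\alpha'(\hat\beta-\beta)}{\sqrt{\alpha'\Omega\alpha}}\to_d N(0,1).$$

*(ii) If $\rho=o_P(1)$, then $\alpha'\hat\Omega\alpha/\alpha'\Omega\alpha\to_P1$.*

Part (i) is the normality statement of Theorems 3.3 and 3.5 of [1]; the latter assumes the stronger $R=o_P(n^{-1/2})$. The leading term averages over the whole sample, so splitting costs no efficiency.

Part (ii) is the variance statement, which [1] does not prove. Its hypothesis is automatic under the rates of [1] with $\xi_k$ as defined there (Corollary 4.1). For larger dictionaries it is a further condition.

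## 4. Asymptotic Theory under Mean Square Rates

### 4.1. The Remainder

Let $\delta_g=\hat g-g$ and $\delta_s=s/\hat s-1$. By Assumptions 2.2 and 3.3(a), $|\delta_s|\lesssim|\hat s-s|/\pi$. From (2.1),

$$d_{LRE}=\frac{\Delta}{s}\,\epsilon\,\delta_s+\Big(1-\frac{\Delta}{\hat s}\Big)\delta_g,\qquad d_{IPW}=\frac\Delta s(\epsilon+r)\delta_s .$$

Condition on $x$, and use $\pi\mathbb E[\Delta/s^2|x]\le C$ and Bessel's inequality $|\mathbb Ep\phi|\le\|\phi\|$. This gives:

| | LRE | IPW |
|---|---|---|
| $B_\ell=$ | $-\sqrt n\,\mathbb E[h\delta_s\delta_g]$ | $\sqrt n\,\mathbb E[h\delta_sr]$ |
| $\Lambda_\ell\lesssim$ | $\Vert h\delta_s\Vert+\Vert h\delta_g\Vert$ | $\Vert h\delta_s\Vert+\Vert h\delta_sr\Vert$ |
| $\tau_\ell\le$ | $\xi/\sqrt N$ | $\xi/\sqrt n+\Vert h\delta_s\Vert$ |
| $F_\ell\lesssim$ | $\sqrt n\,\vert\mathbb Ep\delta_s\delta_g\vert+\sqrt\pi\Vert pr\Vert+\Vert p\delta_g\Vert$ | $\sqrt n\Vert\delta_sr\Vert+\Vert pr\Vert$ |

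For LRE we also have $f-r=\mathbb E[d|x,\Delta]$, so

$$|B_\ell|+\rho_\ell\lesssim\sqrt n\,|\mathbb Epd|+\sqrt\pi\,\|pd\|+\xi N^{-1/2}(1+\|pr\|).$$

This is the bound of [2, Lemma 3.1(b)] for the present model, without its factor $\sqrt{\log N}$.

**Corollary 4.1** (Rates of [1]). *Let the assumptions of Theorem 3.2 hold. Suppose that $\|\delta_s\|+\|\delta_g\|=o_P(n^{-1/4})$ on both folds and that $\xi^2(1+\|r\|)=o(\sqrt n)$.*

*(i) For LRE, $\rho=o_P(1)$. Hence the variance estimator is consistent, and $R=o_P(1)$ if and only if $B=o_P(1)$.*

*(ii) For IPW, if also $\sqrt n\,\|\delta_s\|\,\|r\|_\infty=o_P(1)$, then $|B|+\rho=o_P(1)$. Hence both conclusions of Theorem 3.2 hold, and $|\hat\beta-\beta|=O_P\big(\sqrt{k/n}\,(1+\|r\|_\infty)\big)$.*

*Proof.* Use the table, with $|h|\le|p|\le\xi=o(n^{1/4})$. In both cases $\Lambda_\ell+\tau_\ell=o_P(1)$. For LRE, $\tau_\ell F_\ell\lesssim\xi^2n^{-1/2}(\|r\|+o_P(1))=o_P(1)$. For IPW, $|B_\ell|\le\sqrt n\|\delta_sr\|=o_P(1)$ and

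$$\tau_\ell F_\ell\lesssim o_P(1)+\xi^2(n^{-1/2}+\|\delta_s\|)\|r\|=o_P(1).$$

The rate follows from $\|pr\|\le\sqrt k\,\|r\|_\infty$. ∎

The first-stage rate is Assumption 3.4 of [1], and the extra condition in (ii) follows from its small misspecification assumption. With $\xi_k=\sup|p|^2$, the condition on $\xi$ follows from its growth assumption and the relation $\xi_k\|r\|_\infty=o(\sqrt n)$ used in its Lindeberg argument.

For LRE, $B=o_P(1)$ holds if $h$ is uniformly bounded. It also holds if $\|\delta_s\|_\infty=O_P(n^{-1/4})$; the proof in [1] uses such a uniform rate.

### 4.2. Counterexamples

In these examples $s=1/2$. Unless stated otherwise, the estimator is LRE, the fits are exact, and $\epsilon$ is standard normal and independent of $x$.

**Example 4.1** (The term $B$ is needed). Let $x$ be uniform on $\{1,\dots,k\}$, with $k=\lfloor\log N\rfloor$, $p_j=\sqrt k\,1\{x=j\}$, $g=0$ and $h=p_1$. Take fits with $\delta_s=\delta_g=(k/n)^{1/4}1\{x=1\}$. Both errors have norm $(nk)^{-1/4}=o(n^{-1/4})$, yet $B=-1$ and $V=1$. By Corollary 4.1, $R\to_P-1$, contrary to Theorem 3.4 of [1].

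For IPW in this design, $\alpha'\hat\beta_\ell=\mathbb E_\ell[hu]/\mathbb E_\ell[2\Delta h^2]$. The denominator fluctuates around one at order $\sqrt{k/n}$. So $R$ has that order, and not the order $n^{-1/2}$ stated in Theorem 3.2 of [1].

**Example 4.2** (The order of $\rho$ is attained). This is an instance of the least squares bias studied in [16]. Let $x=(J,z)$, with $J$ uniform on $k=\lfloor N^{2/3}\rfloor$ cells. Let $z>0$ be independent of $J$, with $z^2$ uniform on $\{1/2,3/2\}$. Put $p_j=\sqrt k\,z1\{J=j\}$, $g=z-1/z$ and $\alpha=k^{-1/2}(1,\dots,1)'$. Then $\beta=0$, $B=0$ and $\rho\asymp k/\sqrt N$.

Condition on the cell labels. With probability tending to one, every cell has of order $N/k$ points in each fold. Then $\alpha'\hat\beta_\ell$ averages $k$ independent terms, each equal to $1-1/t_j$ plus centered noise, where $t_j$ is the cell mean of $z^2$. Each term has variance $O(k/N)$ and mean $-\mathbb E[(t_j-1)^2/t_j]\asymp-k/N$. Hence $R$ diverges at the rate $k/\sqrt N$.

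**Example 4.3** (No part of Assumption 3.3 can be deleted). The mean square rate allows $\hat s=0$ on a set of probability $n^{-3/4}$. The estimators are then undefined with probability tending to one.

For (b) and (c), take $p=1$, so that $R=0$. Let $T=\pm1$ with probability $1/N$ each, and $T=0$ otherwise. The choice $\epsilon=T$, $r=0$ violates only (b), and the choice $x=T$, $r=NT$ violates only (c). With probability tending to $\exp(-2)$, every $T_i$ vanishes. On that event the standardized statistic is $o_P(1)$ in both cases, so it is not asymptotically normal.

**Example 4.4** (The meaning of consistency). No norm for $\hat\Omega-\Omega$ is named in [1], and the operator norm is not available. Use the dictionary of Example 4.1 with $k=\lfloor N^{2/5}\rfloor$, $g=0$, and symmetric noise with $\mathrm P(|\epsilon|>t)=t^{-3}$ for $t\ge1$. The largest observed $\epsilon_i^2$ has order $N^{2/3}$ and lies in a cell of about $N^{3/5}$ points. So the largest diagonal entry of $\hat\Omega$ diverges, while $\Omega=3I$.

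## 5. Appendix

### 5.1. Notation

The constants $c,C>0$ do not depend on $N$, and $A\lesssim A'$ means $A\le CA'$. For random $t\ge0$, $Z=O_P(t)$ means $|Z|\le t\cdot O_P(1)$. We write $\preceq$ for the semidefinite order and $|\cdot|_F$ for the Frobenius norm. Replacing $\hat s$ by $s$ whenever Assumption 3.3(a) fails, we may suppose that it always holds.

### 5.2. Tools

By Markov's inequality, a nonnegative variable is $O_P$ of its conditional mean given any $\sigma$-field. Given the other fold, the observations in fold $\ell$ are i.i.d. and the fits are fixed. Hence any vector $Z$ depending on one observation and the fits satisfies

$$\mathbb E_\ell Z=\mathbb EZ+O_P(\|Z\|/\sqrt N). \tag{5.1}$$

For both estimators, the assumptions give

$$c\omega_0\le\omega\le C\omega_0,\qquad 0\le\omega_0\le C\kappa,\qquad \mathbb E[\omega_0|x]=1,\qquad\pi\kappa\le1, \tag{5.2}$$

$$\mathbb E[e|x,\omega]=0,\qquad \pi\,\mathbb E[e^2|x,\omega]\le C\omega. \tag{5.3}$$

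Indeed, $\pi\mathbb E[e^2|x,\omega]$ equals $\mathbb E[\epsilon^2|x]$ times $\pi s/\hat s^2$ for LRE, and times $\omega\pi/\hat s$ for IPW.

**Lemma 5.1** (Smallest Eigenvalue by Resampling). *Let $A_1,\dots,A_m$ be i.i.d. symmetric $k\times k$ matrices with $0\preceq A_i\preceq I$ and $\mathbb EA_i\succeq\gamma I$, where $\gamma>0$. Their average $\bar A$ satisfies*

$$\mathrm P\{\lambda_{\min}(\bar A)\le\gamma/8\}\le k\exp(-\gamma m/8).$$

*Proof.* Draw $t=\lceil m/2\rceil$ indices $J_1,\dots,J_t$ uniformly from $\{1,\dots,m\}$, with replacement and independently of the matrices. Set $M_0=I$ and $M_j=(I-A_{J_j})M_{j-1}$.

Condition on the first $j-1$ indices and the matrices they select. With probability at least $1/2$, the index $J_j$ is new. In that case $A_{J_j}$ is a fresh copy of $A_1$. Since $\mathbb E(I-A_1)^2\preceq\mathbb E(I-A_1)\preceq(1-\gamma)I$, the mean of $|M_j|_F^2$ is then at most $(1-\gamma)|M_{j-1}|_F^2$. If $J_j$ is a repeat, we still have $|M_j|_F\le|M_{j-1}|_F$. Therefore $\mathbb E|M_t|_F^2\le k(1-\gamma/2)^t$.

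Now condition on $A_1,\dots,A_m$ instead. The factors are then independent with mean $I-\bar A$, so $M_t$ has conditional mean $(I-\bar A)^t$. By Jensen's inequality,

$$\mathbb E(1-\lambda_{\min}(\bar A))^{2t}\le\mathbb E|(I-\bar A)^t|_F^2\le\mathbb E|M_t|_F^2\le k(1-\gamma/4)^{2t}.$$

Since $(1-\gamma/8)^2\ge1-\gamma/4$, Markov's inequality bounds the probability by $k(1-\gamma/4)^t\le k\exp(-\gamma m/8)$. ∎

## 6. Proof of Theorem 3.1

Fix a fold $\ell$.

*Step 1. The Gram matrix.* Given the other fold, apply Lemma 5.1 to $A_i=\omega_ip_ip_i'/(C\kappa\xi^2)$ with $m=N/2$. By (5.2), we may take $\gamma=c/(\kappa\xi^2)$. Thus

$$\lambda_{\min}(\hat Q_\ell)\ge c \tag{6.1}$$

outside an event of probability at most $k\exp(-cn/\xi^2)$, which tends to zero by Assumption 3.1. We work on the event (6.1).

Next, $\hat Q_\ell\alpha=\mathbb E_\ell[\omega hp]$, $\alpha=\mathbb E[hp]$ and $\|\omega hp\|^2\le C\kappa\xi^2$. So (5.1) gives $|\hat Q_\ell\alpha-\alpha|=O_P(\tau_\ell)$. The vector $v:=\hat Q_\ell^{-1}\alpha-\alpha=\hat Q_\ell^{-1}(\alpha-\hat Q_\ell\alpha)$ therefore satisfies

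$$|v|^2+v'\hat Q_\ell v=O_P(\tau_\ell^2). \tag{6.2}$$

*Step 2. The residual.* Let $\mathcal D_\ell$ be generated by the other fold and $(x_i,\omega_i)_{i\in\ell}$. It determines $\hat Q_\ell$ and $v$. Given $\mathcal D_\ell$, the $e_i$, $i\in\ell$, are independent and centered. By (5.3), every $\mathcal D_\ell$-measurable vector $z$ satisfies

$$n\,\mathbb E\big[(z'\mathbb E_\ell[pe])^2\,\big|\,\mathcal D_\ell\big]\le C\,z'\hat Q_\ell z. \tag{6.3}$$

Also, (5.1) gives

$$\sqrt n\,|\mathbb E_\ell[pf]|=O_P(F_\ell). \tag{6.4}$$

*Step 3. The expansion.* By (2.1),

$$\hat\beta_\ell-\beta=\hat Q_\ell^{-1}\mathbb E_\ell[p(e+f)]. \tag{6.5}$$

Multiply by $\alpha'$, and use $\hat Q_\ell^{-1}\alpha=\alpha+v$ and $e+f=u+d$:

$$\alpha'(\hat\beta_\ell-\beta)=\mathbb E_\ell[hu]+\mathbb E_\ell[hd]+v'\mathbb E_\ell[pe]+v'\mathbb E_\ell[pf].$$

After scaling by $\sqrt n$, the second term is $B_\ell+O_P(\Lambda_\ell)$ by (5.1). The third is $O_P(\tau_\ell)$ by (6.2) and (6.3). The fourth is $O_P(\tau_\ell F_\ell)$ by (6.2) and (6.4). Averaging the two folds proves the expansion.

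For the rate, sum (6.3) over the columns $z$ of $\hat Q_\ell^{-1}$. The right sides add up to $C\operatorname{tr}\hat Q_\ell^{-1}\lesssim k$. Then apply (6.1), (6.4) and (6.5). ∎

## 7. Proof of Theorem 3.2

*Step 1. Normality.* Let $\zeta=\sqrt{\pi/V}\,hu$, which has mean zero and variance one. The statistic in (i) equals $\sqrt N\,\mathbb E_N\zeta+R/\sqrt V$. Put $\zeta_1=\sqrt{\pi/V}\,h\Delta\epsilon/s$. By Assumptions 2.2 and 3.3,

$$|\zeta_1|\le C\xi|\epsilon|/\sqrt\pi,\qquad |\zeta-\zeta_1|\le C\xi\|r\|_\infty/\sqrt\pi=o(\sqrt N).$$

Fix $\eta>0$. For large $N$, the event $|\zeta|>\eta\sqrt N$ forces both $|\zeta|\le2|\zeta_1|$ and $|\epsilon|>c\eta\sqrt n/\xi$. Since $\mathbb E[\pi h^2/s]\le C$ and $\sqrt n/\xi\to\infty$,

$$\mathbb E\big[\zeta^21\{|\zeta|>\eta\sqrt N\}\big]\le C\sup_x\mathbb E\big[\epsilon^21\{|\epsilon|>c\eta\sqrt n/\xi\}\,\big|\,x\big]\to0. \tag{7.1}$$

Lindeberg's theorem states that, for an array of standardized variables that are i.i.d. within rows, this convergence for every $\eta$ implies $\sqrt N\,\mathbb E_N\zeta\to_dN(0,1)$. This proves (i).

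The average $\mathbb E_N[\zeta^21\{|\zeta|\le\eta\sqrt N\}]$ has variance at most $\eta^2$. Since $\eta$ is arbitrary, (7.1) also gives $\mathbb E_N\zeta^2\to_P1$.

*Step 2. Reduction of (ii).* Let $v_0=G^{-1}\alpha-\alpha$ and $w=\alpha'G^{-1}p=h+v_0'p$. Step 1 of Section 6, applied to the full sample with unit weights, gives

$$|v_0|^2+v_0'Gv_0=O_P(\xi^2/N),\qquad \mathbb E_Nw^2=\alpha'G^{-1}\alpha=O_P(1).$$

Note that $\xi^2/N\le\tau_\ell^2$. Define the seminorm $[Z]=(\pi\mathbb E_NZ^2)^{1/2}$. Then

$$\alpha'\hat\Omega\alpha=\frac{\hat\pi}{\pi}\,[w\omega(Y-p'\hat\beta)]^2,\qquad [hu]^2=V\,\mathbb E_N\zeta^2 .$$

We know that $\hat\pi/\pi\to_P1$, $\mathbb E_N\zeta^2\to_P1$ and $V\ge c$. By the triangle inequality, it suffices to show that each term on the right of

$$w\omega(Y-p'\hat\beta)-hu=hd+(v_0'p)f+(v_0'p)e-w\omega\,p'(\hat\beta-\beta)$$

has seminorm $O_P(\rho)$.

*Step 3. The four terms.* Markov's inequality on each fold gives

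$$[hd]=O_P(\Lambda_a+\Lambda_b),\qquad [(v_0'p)f]\le|v_0|\,O_P(F_a+F_b).$$

For the third term, use $|e|\le C\Delta|\epsilon|/s$ and condition on all covariates. This gives $[(v_0'p)e]^2=O_P(v_0'Gv_0)$. So the first three seminorms are $O_P(\rho)$.

For the last term, put $q_i=\pi w_i^2\omega_{0i}^2$. Conditioning on all covariates and using (5.2) gives $\mathbb E_Nq=O_P(\pi\kappa)$. Fix a fold $\ell$. Every $q_i$ and $p_i$, $i\le N$, is $\mathcal D_\ell$-measurable. By (6.1), (6.3) with $z=\hat Q_\ell^{-1}p_i$, and (6.4),

$$\mathbb E\big[(p_i'\hat Q_\ell^{-1}\mathbb E_\ell[pe])^2\,\big|\,\mathcal D_\ell\big]\le\frac{C\xi^2}{n},\qquad \max_{i\le N}\,(p_i'\hat Q_\ell^{-1}\mathbb E_\ell[pf])^2=O_P\Big(\frac{\xi^2F_\ell^2}{n}\Big).$$

Average these bounds with weights $q_i$, and use (6.5) and $\omega\le C\omega_0$:

$$[w\omega\,p'(\hat\beta_\ell-\beta)]^2=O_P\Big(\frac{\pi\kappa\xi^2}{n}(1+F_\ell^2)\Big)=O_P(\rho_\ell^2),$$

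because $\pi\kappa\xi^2/n=\kappa\xi^2/N\le\tau_\ell^2$. Averaging the two folds proves (ii). ∎
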